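# Sample Complexity of Output-Feedback Reach-Avoid Control for Linear Systems with Unknown Process Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based abstractions can certify a reach-avoid controller without knowing the distribution of the process noise, provided that the state is measured exactly. We study linear systems that are observed through a noisy sensor. The process noise is i.i.d. with an arbitrary unknown law that can be sampled, the sensor noise has a known density, and the goal and obstacles are polyhedral.

We prove a probably approximately correct (PAC) interval that holds for all output-feedback controllers at once. It needs no partition, no safety margin and no rank condition. Its width is computed from the data and measures how well the sensor can tell the samples apart. For every plant with a nonzero input matrix and non-nilpotent dynamics, this width is the best achievable worst-case regret, up to logarithms and a factor polynomial in the horizon $K$ and the number of inputs.

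For Gaussian sensors and process noise in a ball, we bound the worst-case sample size from both sides by the exponential of a Shannon capacity, with explicit correction terms. For a fixed plant and a small fixed regret $\varepsilon$, it is polynomial in $K$ exactly when no observable eigenvalue lies outside the unit circle. For a standard aerial vehicle model with a position sensor, it is $K^8/\varepsilon^2$ up to logarithms. The results concern samples, not running time.

## 1 Introduction

Consider an unmanned aerial vehicle (UAV) that must fly through turbulence to a landing zone, within $K$ steps and without touching an obstacle. Its equations of motion are linear and known. The distribution of the turbulence is unknown, but a simulator can produce samples of it. Badings et al. (2022) showed how to turn such samples into a controller with a PAC guarantee. Their controller reads the exact state and steers it to one of finitely many target points. They name measurement noise as a direction for future work.

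A real UAV sees only noisy outputs, and this changes the statistical problem. The best input depends on the whole measurement history, so a union bound over a grid of states no longer applies. The noise law also acquires a second role: it is the prior with which measurements are interpreted. A controller tuned to the samples may mistake a real gust for a stored one, and then act on details that the real gust does not share. We therefore ask:

> Given a linear system with noisy outputs and process noise of unknown distribution, how many noise samples are needed to find and certify a controller whose reach-avoid probability is within $\varepsilon$ of that of the best output-feedback controller?

**Resampled model.** We keep the state space continuous and replace only the noise law, by the uniform distribution on the samples. In a linear system the known effect of the inputs can be subtracted from the measurements. This lets us compare the two models under all controllers simultaneously.

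**Distinguishability.** Suppose that one stored sample is injected into the plant and the outputs are observed. If many samples remain plausible, a controller has to work for all of them, and it generalizes. If the outputs identify the sample, it can overfit. One number $\Lambda$ measures this effect. It concerns a single noise vector, not a whole noise trajectory.

**Contributions.**

1. For i.i.d. process noise, a known sensor density and polyhedral regions, we give a distribution-free PAC interval that is valid for every output-feedback controller (Theorem 1). Unknown measurement noise is covered for controllers that add their own dither.
2. We prove that in the worst case every learner has regret of order at least $\Lambda$ (Theorem 2). The hard task uses either the plant itself with very small goal regions, or two extra unobserved states with a fixed convex goal.
3. For Gaussian sensors and noise in a ball, we express $\Lambda$ through a channel capacity (Theorem 3). We then determine the growth of the sample size with the horizon. For unstable plants we find the exponential rate as $\varepsilon\to0$. For the other plants we find the exact polynomial degree, provided that at least two observable modes lie on the unit circle (Theorem 4).

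### Related work

**Reach-avoid control from samples.** Gracia et al. (2024) extend sampling-based abstraction to nonlinear systems, and Gracia and Lahijanian (2026) study when refined abstractions become optimal. Zhou, Song and Yüksel (2024) give rates for empirical noise models under regularity assumptions. All of these use state feedback. Liu et al. (2026) prove minimax lower bounds for a different task, the estimation of reachable sets.

**Partial observability.** Reach-avoid control from noisy outputs has been studied for known noise laws (Lesser and Oishi 2014; Badings et al. 2021; Vahs, Verhagen and Tumova 2026). Kara and Yüksel (2020) prove asymptotic consistency of empirical models under continuity assumptions. The finite-sample results we know restrict the policy class (Ng and Jordan 2000), assume finitely many latent states (Lee et al. 2023), or depend on importance weights of whole trajectories, which can be exponential in the horizon (Lim et al. 2023). We know of no earlier matching bounds for unrestricted output feedback.

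**Information theory.** For a single use of a channel, it is classical that about $e^{I}$ random inputs imitate an output law, where $I$ is the mutual information. This is soft covering (Wyner 1975; Han and Verdú 1993; Yagli and Cuff 2019). Related results concern smoothed empirical measures (Goldfeld et al. 2020) and importance sampling (Chatterjee and Diaconis 2018). The calculations behind Theorem 3 follow this literature. What we add is the two-way reduction from closed-loop control with a discontinuous objective, and the analysis of how successive noise vectors mask each other.

## 2 Foundations and Outline

We write $\|\cdot\|$ for the Euclidean norm. Expectations of quantities that may be nonmeasurable are outer expectations.

### 2.1 Linear systems with noisy outputs

For a horizon $K\ge2$, consider

$$x_{k+1}=Ax_k+Bu_k+q_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathcal U\subseteq\mathbb R^p$ and $y_k\in\mathbb R^m$. The *plant* $(A,B,C)$, the initial state $x_0$ and the drift $q_k$ are known. A *controller* $\phi$ chooses $u_k$ as any Borel function of $y_1,\dots,y_k$, possibly with private randomness.

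**Assumption 1.** The $w_k$ are i.i.d. with an unknown law $P$, and we have $N$ i.i.d. samples $S=(w^{(1)},\dots,w^{(N)})$ from $P$. The $v_k$ are i.i.d., independent of the $w_k$, with a known density $f$.

**Assumption 2.** The goal region $\mathcal X_G$ and the critical region $\mathcal X_C$ are Boolean combinations of at most $F\ge1$ half-spaces in total.

**Remark 1 (Unknown measurement noise).** An i.i.d. sensor error of unknown law can be appended to the state and sampled together with $w_k$. The controller then generates $v_k$ itself and adds it to each measurement as a dither. Theorem 1 applies to all such controllers, with no assumption on either physical law. If the sensor error is independent of the process noise and has density $g$, the dither changes each success probability by at most $K$ times the total variation distance between $g$ and $g*f$.

**Problem statement.** A *task* specifies $x_0$, the drift, $\mathcal U$, $\mathcal X_G$ and $\mathcal X_C$. Let $\mathrm{Pr}^\phi_P$ be the probability of reaching $\mathcal X_G$ within $K$ steps without first entering $\mathcal X_C$, and let $\mathrm{Pr}^*_P=\sup_\phi\mathrm{Pr}^\phi_P$. A *learner* maps $S$ to a controller $\hat\phi$, possibly at random. Given a task and a set $\mathcal W\subseteq\mathbb R^n$, the minimax regret is

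$$\mathrm{Reg}_N=\inf_{\text{learners}}\ \sup_{P:\,P(\mathcal W)=1}\ \mathbb E\big[\mathrm{Pr}^*_P-\mathrm{Pr}^{\hat\phi}_P\big].$$

A learner that is $\varepsilon$-optimal with confidence $1-\beta$ has regret at most $\varepsilon+\beta$. Lower bounds on the regret therefore also restrict PAC learners.

### 2.2 Outline of the scheme

We optimize a controller in the resampled model of Section 3, and attach the interval of Section 4 to its success probability. If the interval does not decide whether a required threshold $\eta$ can be met, we double $N$. Section 5 determines how large $N$ must become.

## 3 The Resampled Model

Let $\hat P$ be the uniform distribution on $S$. The *resampled model* is (1) with every $w_k$ drawn independently from $\hat P$. Its error is

$$D=\sup_\phi\big|\mathrm{Pr}^\phi_{\hat P}-\mathrm{Pr}^\phi_P\big|.$$

### 3.1 Purified outputs

Let $e_0=0$ and $e_{k+1}=Ae_k+w_k$. The difference $x_k-e_k$ is determined by past inputs. A controller can thus compute the *purified output*

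$$z_k=y_k-C(x_k-e_k)=Ce_k+v_k$$

(Ben-Tal, Boyd and Nemirovski 2006). By induction on $k$, deterministic controllers correspond exactly to causal maps from $z=(z_1,\dots,z_{K-1})$ to $u=(u_0,\dots,u_{K-1})$. This correspondence does not involve $P$, and the law of $z$ does not involve the controller.

Write $O_ta=(Ca,CAa,\dots,CA^{t-1}a)$, and let $f_t$ be the joint density of $t$ sensor errors. Then

$$z=\sum_{k=0}^{K-1}\Gamma_kw_k+v,$$

where $\Gamma_ka$ consists of $k$ zero blocks followed by $O_{K-1-k}\,a$.

### 3.2 Distinguishability of the samples

**Definition 1.** For a list $S=(a_1,\dots,a_N)$, let $\lambda_0(S)=N^{-1/2}$ and

$$\lambda_t(S)=\frac1N\int\Big(\sum_{i=1}^N f_t(z-O_ta_i)^2\Big)^{1/2}dz,\qquad \Lambda(S)=\frac1K\sum_{t=0}^{K-1}\lambda_t(S).$$

Let $\Lambda_N$ be the supremum of $\Lambda(S)$ over $S\in\mathcal W^N$.

To interpret this, inject a uniformly chosen entry of $S$ into an otherwise undisturbed plant and take $t$ measurements. If $\pi$ is the posterior distribution of the chosen index, then $\lambda_t(S)=\mathbb E\|\pi\|$. The quantity $\|\pi\|^{-2}$ is the effective sample size used in particle filtering. We have $N^{-1/2}\le\lambda_t\le1$, and Minkowski's integral inequality shows that $\lambda_t$ is nondecreasing in $t$.

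## 4 Sampling-Based Probability Intervals

### 4.1 Bounds for all controllers

Put

$$d=2pK\ln(2NKF+1)+2.$$

This number measures the complexity of *open-loop* input sequences. No complexity measure of the feedback law appears below. All proofs are in Appendix A.

**Theorem 1 (Uniform PAC interval).** *Under Assumptions 1 and 2, for every law $P$,*

$$\mathbb E D\le3K\sqrt d\;\mathbb E\Lambda(S).$$

*Moreover, for $\beta\in(0,1)$, with probability at least $1-\beta$ all controllers $\phi$ satisfy*

$$\big|\mathrm{Pr}^\phi_P-\mathrm{Pr}^\phi_{\hat P}\big|\le r:=3K\sqrt d\,\Big(\Lambda(S)+\sqrt{\ln(1/\beta)/N}\Big).$$

The radius $r$ requires no knowledge of $P$, not even of its support. Optimizing in the resampled model loses at most $2D$, so for every task

$$\mathrm{Reg}_N\le6K\sqrt d\,\Lambda_N. \tag{2}$$

### 4.2 A matching lower bound

We use two kinds of hard task.

- **Kind (a)** is a task for the plant itself. It requires $B\ne0$ and $A^{K-1}\ne0$. Its input set and goal components are small boxes that depend on $N$, and $F\le128n(N+K^2)$.
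- **Kind (b)** is available for every plant. We append two unobserved states and one input $u'_k\in[-\frac12,\frac12]$:
$$\xi_{k+1}=\xi_k+\omega_k,\qquad \xi'_{k+1}=u'_k+3(k+1),\qquad (\xi_0,\xi'_0)=(0,1).$$
The noise $(w_k,\omega_k)$ ranges over $\mathcal W\times[0,3K+1]$. The goal is $|\xi-\xi'|\le\frac14$, and there are no obstacles.

The extension in (b) does not change the outputs or $\Lambda_N$. Our upper bounds on the regret therefore apply to it with $p+1$ inputs.

**Theorem 2 (Lower bound).** *Let Assumption 1 hold, and let $\mathcal W$ be convex, contain $0$ and have nonempty interior. For every $N$, the task of kind (b) satisfies*

$$\mathrm{Reg}_N\ge\Lambda_N/50.$$

*If $B\ne0$ and $A^{K-1}\neq0$, so does a task of kind (a).*

Together with (2), this determines the regret of these tasks up to a factor $300K\sqrt d$, for every sensor density, dimension and sample size.

### 4.3 Practical use of Theorem 1

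In round $i=1,2,\dots$, take $N=2^i$ and confidence parameter $2^{-i}\beta$.

1. Compute $r$, and find a controller $\hat\phi$ that is within $r$ of optimal in the resampled model.
2. If $\mathrm{Pr}^{\hat\phi}_{\hat P}-r\ge\eta$, return $\hat\phi$.
3. If $\mathrm{Pr}^{\hat\phi}_{\hat P}+2r<\eta$, report that no controller attains $\eta$.

The probability of a wrong answer is at most $\beta$. If $r\to0$ and $\eta\ne\mathrm{Pr}^*_P$, the scheme stops almost surely, by the Borel–Cantelli lemma. Theorem 3 shows that $r\to0$ for Gaussian sensors and bounded noise.

The value $\Lambda(S)$ is the mean of a variable in $[0,1]$ that can be simulated with $N$ likelihood evaluations. The expensive part is step 1, which is a partially observable planning problem. Since the interval holds for all controllers, step 2 stays sound if a heuristic planner is used.

## 5 Sample Sizes for Gaussian Sensors

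In this section, $v_k\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $\mathcal W$ is the ball of radius $R>0$ about the origin.

### 5.1 The capacity threshold

Define the observability Gramian and the associated capacity by

$$G_t=\sum_{j<t}(CA^j)^\top\Sigma^{-1}CA^j,\qquad \mathrm{Cap}_t=\max_{Q\succeq0,\ \operatorname{tr}Q\le R^2}\tfrac12\ln\det(I+QG_t).$$

This is the Shannon capacity of the channel from one noise vector to the next $t$ measurements. Put $\nu_t=\min(n,2\,\mathrm{Cap}_t)$, and omit the index when $t=K-1$.

**Theorem 3 (Capacity bounds).** *For a Gaussian sensor and noise in a ball, all $\alpha\in(0,1]$ and $0\le t<K$ satisfy*

$$\frac{K-t}{4K}\Big(1+Ne^{2\sqrt{\nu_t}-\mathrm{Cap}_t}\Big)^{-1/2}\ \le\ \Lambda_N\ \le\ \Big(\frac{e^{\mathrm{Cap}+\alpha\nu}}{N}\Big)^{\alpha/(1+\alpha)}.$$

*Consequently, for $\varepsilon\in(0,1)$ and $\ell=\ln(6K\sqrt d/\varepsilon)$:*

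- *if $\ln N\ge\mathrm{Cap}+\sqrt{8\nu\ell}+4\ell$, every task has $\mathrm{Reg}_N\le\varepsilon$;*
- *if $\ln N\le\mathrm{Cap}-2\sqrt\nu$ and $\varepsilon\le1/(300K)$, the tasks of Theorem 2 have $\mathrm{Reg}_N>\varepsilon$.*

Thus, for $\varepsilon\le1/(300K)$ and $\mathrm{Cap}/\ell\to\infty$, the worst-case sample size is $e^{(1+o(1))\mathrm{Cap}}$.

### 5.2 Dependence on the horizon

Let $A_o$ be the map induced by $A$ on the quotient by the unobservable subspace. Define

$$h=\sum_{|\zeta|>1}\ln|\zeta|,\qquad\kappa=\frac12\sum_j n_j^2.$$

Here $\zeta$ runs over the eigenvalues of $A_o$ with multiplicity, and the $n_j$ are the sizes of its complex Jordan blocks on the unit circle. The rate $h$ also appears in the data-rate theorem for stabilization (Nair and Evans 2004).

**Theorem 4 (Horizon).** *Let Assumptions 1 and 2 hold, with a Gaussian sensor and noise in a ball. There is a constant $c$, depending only on $A,B,C,\Sigma,R$, with the following properties. The lower bounds hold for kind (b), and for kind (a) under its hypotheses.*

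1. *If $h=0$, then for every task and every $P$ on $\mathcal W$,*
$$\mathbb ED\le c\ln K\sqrt{K^{\max(\kappa+2,\,3)}\ln(NKF)/N},$$
*and there are hard tasks with $\mathrm{Reg}_N\ge c^{-1}\min\big(1,\sqrt{K^{\kappa+2}/N}\big)$.*
2. *If $h>0$, then for every task and every $P$ on $\mathcal W$,*
$$\mathbb ED\le c\sqrt{K^{\kappa+3}e^{hK}\ln(NKF)/N}.$$
*For $0<\varepsilon<1/300$ and $N\le c^{-1}e^{(1-300\varepsilon)hK}$, there are hard tasks with $\mathrm{Reg}_N>\varepsilon$.*
3. *If $P$ has a density on $\mathcal W$ bounded by $\rho$, then for every task and any $h$ and $\kappa$,*
$$\mathbb ED\le c\sqrt{\rho K^3\ln(NKF)/N}.$$

For $h=0$, $\kappa\ge1$ and small $\varepsilon$, the worst-case sample size is therefore $K^{\kappa+2}/\varepsilon^2$ up to logarithms, and the resampled model attains it.

Part 1 is sharper than what Theorems 1–3 give. The reason is that a gust can be measured precisely only if a long predictable period follows it, and few gusts in one flight can have such a period. The proof makes this precise for arbitrary noise laws.

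## 6 Examples

The following examples apply the theorems analytically.

### 6.1 UAV motion planning

The UAV of Badings et al. (2022) consists of three double integrators. With a Gaussian position sensor there are three observable Jordan blocks of size two, so $h=0$ and $\kappa=6$. For noise in a ball, the worst-case sample size is $K^8/\varepsilon^2$ up to logarithms. With only a velocity sensor, $\kappa=3/2$ and it is $K^{7/2}/\varepsilon^2$.

The more informative sensor needs more samples because it strengthens the best controller, which the learner has to match. The worst case comes from rare, isolated gusts. For turbulence with a bounded density, $K^3/\varepsilon^2$ samples suffice up to logarithms with either sensor.

### 6.2 Temperature regulation in many rooms

Take $A=I/2$ and $C=\Sigma=I$ in dimension $n$, with any $B\ne0$. If $R=1$, then $\mathrm{Cap}\le2/3$. The bound (2) then does not grow with $n$ for fixed $p$ and $F$.

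If $R=\sqrt n$, which allows a unit disturbance in every room, then $\mathrm{Cap}_1=\frac n2\ln2$. By Theorems 2 and 3 with $t=1$, regret $1/600$ can require more than $2^{n/2}e^{-2\sqrt n}$ samples. This curse of dimensionality holds for every method, although the plant is stable and every state is measured.

### 6.3 Very accurate sensors

If $C\ne0$ and $\Sigma\to0$, then $\mathrm{Cap}_1\to\infty$. For every $N$, a sufficiently accurate sensor thus forces regret above $1/600$ on the fixed task of kind (b). Some restriction on the sensor, or a dither, is necessary for any distribution-free sample bound.

## 7 Concluding Remarks and Future Work

For linear systems with i.i.d. noise and a known sensor density, the resampled model is accurate for all output-feedback controllers once the sensor cannot tell the samples apart. Before that point, no learner is near-optimal in the worst case.

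**Remaining gaps.** For general sensors, our bounds differ by a factor of order $K\sqrt d$. For Gaussian sensors with $h=0$ and $\kappa\in\{0,\frac12\}$, the horizon exponent is only located between $\kappa+2$ and $3$. The constants are not optimized.

**Computation.** We give no efficient planner for the resampled model.

**Nonlinear systems.** Linearity ensures that the inputs do not affect what the measurements reveal about the noise. A nonlinear plant can be steered to inspect its own disturbances, and would need a different measure of distinguishability.

## A Proofs

We use the following standard facts, in which $\sigma$ is a vector of independent uniform signs. The first three are in Boucheron, Lugosi and Massart (2013).

- **Symmetrization.** For a class of integrable functions $g$, we have $\mathbb E\sup_g|(\hat P-P)g|\le\frac2N\mathbb E\sup_g|\sum_i\sigma_ig(w^{(i)})|$.
- **Maximal inequality.** For a finite set $V$ of vectors, $\mathbb E\max_{b\in V}|\langle\sigma,b\rangle|\le\sqrt{2\ln(2|V|)}\max_{b\in V}\|b\|$.
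- **Bounded differences.** If changing one of $N$ independent arguments changes $Z$ by at most $\delta$, then $Z\le\mathbb EZ+\delta\sqrt{N\ln(1/\beta)/2}$ with probability at least $1-\beta$.
- **Khintchine's inequality** (Szarek 1976). We have $\mathbb E|\langle\sigma,b\rangle|\ge\|b\|/\sqrt2$.
- **Gaussian medians** (Kwapień 1994). A convex function of a Gaussian vector is at most its mean with probability at least $1/2$.

Suprema inside integrals below are over a Euclidean parameter of a Borel function, and hence universally measurable.

### A.1 Proof of Theorem 1

For a noise sequence $\mathbf w=(w_0,\dots,w_{K-1})$, let $H(u,\mathbf w)\in\{0,1\}$ indicate success, and let $L(z\mid\mathbf w)=f_{K-1}(z-\sum_k\Gamma_kw_k)$. On finite signed measures, define the seminorm

$$\|\mu\|_*=\int\sup_{u\in\mathbb R^{pK}}\Big|\int L(z\mid\mathbf w)H(u,\mathbf w)\,\mu(d\mathbf w)\Big|\,dz.$$

It is at most the total mass of $|\mu|$. A deterministic controller is a map $z\mapsto u$, and a randomized controller is a mixture of such maps. Hence

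$$D\le\bar D:=\|\hat P^K-P^K\|_*\le2.$$

Next define

$$\bar f_k(z\mid a)=\mathbb E\,f_{K-1}\Big(z-\Gamma_ka-\sum_{j>k}\Gamma_jw_j\Big),\qquad w_j\sim P.$$

This is the output density when the earlier noise is zero, $w_k=a$, and the later noise is random.

**Lemma 1.** *We have*

$$\mathbb E\bar D\le\frac{K^2}N+\frac{2\sqrt d}N\sum_{k=0}^{K-1}\mathbb E\int\Big(\sum_{i=1}^N\bar f_k(z\mid w^{(i)})^2\Big)^{1/2}dz.$$

*Proof.* We first count success patterns. The maximal number $T(M,s)$ of sign vectors of $M$ affine functions on $\mathbb R^s$ satisfies $T(M,s)\le T(M-1,s)+2T(M-1,s-1)$, so $T(M,s)\le(2M+1)^s$. For fixed $\mathbf w$, success is determined by the signs of $KF$ affine functions of $u$. On any $N$ noise sequences $\mathbf w^i$ there are thus at most $(2NKF+1)^{pK}$ success patterns. For every weight vector $b$, the maximal inequality gives

$$\mathbb E_\sigma\sup_u\Big|\sum_i\sigma_ib_iH(u,\mathbf w^i)\Big|\le\sqrt d\,\|b\|. \tag{3}$$

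Now telescope:

$$\hat P^K-P^K=\sum_k\hat P^k\otimes(\hat P-P)\otimes P^{K-1-k}.$$

Term $k$ is an average over the sample indices used at times $0,\dots,k-1$. By convexity of the seminorm, it suffices to bound it for each fixed choice of these indices. In the middle factor, replace the at most $k$ samples with these indices by fresh independent copies. This costs at most $2k/N$. The middle sample, which we call $a_1,\dots,a_N$, now has law $P^N$ and is independent of the past noise. Condition on that past, and translate $z$ by its contribution.

For fixed $z$, we must bound $\sup_u|(\hat P-P)g_u|$, where

$$g_u(a)=\bar f_k(z\mid a)\;\mathbb E\big[H(u,\mathbf w)\mid z,\ w_{<k},\ w_k=a\big].$$

These functions are $P$-integrable for almost every $z$. Symmetrize. For each $i$, complete $(w_{<k},a_i)$ to a sequence $\mathbf w^i$ by drawing the later noise from its conditional law, independently of $\sigma$. Jensen's inequality moves these conditional expectations outside the supremum. Then (3), with $b_i=\bar f_k(z\mid a_i)$, gives the bound $2\sqrt d\,\mathbb E\|b\|/N$. Integrate over $z$ and sum over $k$. ∎

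**Expectation.** The density $\bar f_k(\cdot\mid a)$ is a mixture of translates of $f_{K-1}(\cdot-\Gamma_ka)$, and the mixing law does not depend on $a$. By Minkowski's inequality and translation invariance, the $k$-th integral in Lemma 1 is at most $N\lambda_{K-1-k}(S)$. Hence

$$\mathbb E\bar D\le K^2/N+2K\sqrt d\;\mathbb E\Lambda(S).$$

Recall that $\Lambda\ge N^{-1/2}$, and note that $\sqrt d\ge2$. If $K^2\le N$, then $K^2/N\le K\Lambda$. Otherwise $\bar D\le2\le3K\sqrt d\,\Lambda$. In both cases $\mathbb E\bar D\le3K\sqrt d\,\mathbb E\Lambda(S)$.

**Confidence.** Changing one sample changes $\bar D$ by at most $2K/N$ and $\Lambda(S)$ by at most $1/N$. So $\bar D-3K\sqrt d\,\Lambda(S)$ has nonpositive mean and differences at most $4K\sqrt d/N$. The bounded differences inequality finishes the proof, since $4/\sqrt2<3$. ∎

### A.2 Proof of Theorem 2

The first lemma is a form of the threshold-decoding argument from channel coding.

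**Lemma 2.** *Let $a,a_1,\dots,a_J$ be i.i.d. Let $g(z,a)\ge0$ and $b(z,a)\in[0,1]$, with $\mathbb E\,b(z,a)^2\le1/M$ for every $z$. Then*

$$\frac1J\,\mathbb E\int\Big(\sum_jg(z,a_j)^2\Big)^{1/2}dz\ \ge\ \Big(1+\frac{J-1}M\Big)^{-1/2}\,\mathbb E\int g(z,a)\,b(z,a)\,dz.$$

*Proof.* Fix $z$ and write $g_j,b_j$ for the values at $a_j$. By Cauchy–Schwarz and $b_j\le1$,

$$\Big(\sum_jg_j^2\Big)^{1/2}\ge\sum_jg_jb_j\Big(1+\sum_{i\ne j}b_i^2\Big)^{-1/2}.$$

The last factor is independent of $a_j$. By Jensen's inequality, its mean is at least $(1+(J-1)/M)^{-1/2}$. ∎

The second lemma embeds the random-label argument for classification (Devroye, Györfi and Lugosi 1996) in a control task. For $k<l\le K$, let $f^{l,k}(z\mid a)$ be the density of $(z_1,\dots,z_{l-1})$ when $w_k=a$ and all other process noise is zero.

**Lemma 3.** *Let $\mathcal W$ be as in Theorem 2. Let $J\ge8N/K$, let $a_1,\dots,a_J\in\mathcal W$, and let $l_1,\dots,l_J\in(K/2,K]$ be integer deadlines. The task of kind (b) satisfies*

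$$\mathrm{Reg}_N\ge\frac1{16KJ}\sum_l\int\Big(\sum_{j:\,l_j=l}\Big(\sum_{k<l}f^{l,k}(z\mid a_j)\Big)^2\Big)^{1/2}dz.$$

*If $B\ne0$ and $A^{K-1}\ne0$, so does a task for the plant itself with $F\le8nJK$.*

*Proof.* Give each index $j$ a sign $\sigma_j$. At each step the noise is zero with probability $1-1/K$. Otherwise it is a *gust* whose type $j$ is uniform. The *pattern* of a run lists the times and types of its gusts. We construct tasks with the following property.

> There are disjoint sets of patterns $E_1,\dots,E_J$, not depending on $\sigma$. The set $E_j$ contains every pattern whose only gust before time $l_j$ has type $j$. For each deadline $l$, a controller makes at most one guess $\hat\sigma_l(z_1,\dots,z_{l-1})\in\{\pm1\}$, and every family of guesses can be implemented. A run succeeds exactly when its pattern lies in some $E_j$ and $\hat\sigma_{l_j}=\sigma_j$.

*Kind (b).* A gust of type $j$ has $w=a_j$ and $\omega=3l_j+\sigma_j/2$. At time $k\ge1$ we have $|\xi'_k-3k|\le\frac12$. Before any gust, $\xi=0$, and after two gusts, $\xi\ge3K+2$. In neither case can the goal be reached. After exactly one gust, of type $j$, it can be reached only at time $l_j$, and only if $|u'_{l_j-1}-\sigma_j/2|\le\frac14$. This gives the property.

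*Kind (a).* A gust of type $j$ has $w=a_j^{\sigma_j}$, where $a_j^+,a_j^-\in\mathcal W$ are close to $a_j$. Choose these $2J$ points so that $\sum_{j,\pm}M_j^\pm a_j^\pm\ne0$ whenever the matrices $M_j^\pm$ have the form $\sum_{t<K}c_tA^t$ with $c_t\in\{0,\pm1\}$ and are not all zero. This excludes finitely many proper subspaces, so it can be done arbitrarily close to the $a_j$.

At time $l$, we have $e_l=\sum_jM_ja_j^{\sigma_j}$, where $M_j$ is the sum of $A^{l-1-k}$ over the times $k<l$ of gusts of type $j$. Say that the pattern *selects* $j$ at time $l$ if

- $l=l_j$,
- $M_j\in\{I,A,\dots,A^{K-1}\}$, and
- $M_i=0$ for all $i\ne j$.

Let $E_j$ be the set of patterns whose first selection is $j$. Put $Y_l^\pm=\{A^ta_j^\pm: l_j=l,\ t<K\}$. Because $A^{K-1}\ne0$, our choice of points ensures that $Y_l^+$ and $Y_l^-$ are disjoint. It also ensures that $e_l\in Y_l^\pm$ exactly when some $j$ with $\sigma_j=\pm1$ is selected at time $l$.

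The possible values of the $e_l$ and the points of the $Y_l^\pm$ form a finite set. Let $\Delta$ be its minimal distance in the sup norm. Choose a cube $\mathcal U$ about $0$ so small that inputs never displace the state by $\Delta/4$ or more in that norm. Choose $u_l^*\in\mathcal U$ with $b_l=Bu_l^*\ne0$. Let their sizes grow so fast with $l$ that inputs $\pm u^*_{l'}$ at the times $l'-1$, for all deadlines $l'<l$, together displace $x_l$ by less than $\|b_l\|_\infty/2$.

Choose the drift so that the states $\bar x_0,\dots,\bar x_K$ without noise and input are far apart. Then the cubes that we now place near $\bar x_l$ can be entered only at time $l$. Around each point $\bar x_l+e$ with $e\in Y_l^\pm$, put a cube of half-width $2\Delta/5$. Within it, the cube of half-width $\|b_l\|_\infty/2$ about $\bar x_l+e\pm b_l$ belongs to the goal, and the rest is critical. This uses at most $4JK$ cubes.

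A run enters one of the outer cubes exactly when a selection occurs. It then succeeds or fails according to whether the displacement caused by the inputs is within $\|b_l\|_\infty/2$ of $\sigma_jb_l$. That displacement depends only on $z_1,\dots,z_{l-1}$ and suits at most one sign. The inputs $u_{l-1}=\hat\sigma_lu_l^*$, and zero at other times, implement any guesses. This gives the property.

Translation is continuous in $L^1$. So, at an arbitrarily small cost that is uniform over controllers, we may compute the law of $z$ with $a_j$ in place of $a_j^\pm$.

*Regret.* Let $g_j$ be the joint density of the event $E_j$ and $(z_1,\dots,z_{l_j-1})$. It does not depend on $\sigma$. Since $(1-1/K)^{K-1}\ge1/e$,

$$g_j(z)\ge\frac1{eKJ}\sum_{k<l_j}f^{l_j,k}(z\mid a_j).$$

Declining to guess never helps, and the success probability of given guesses is

$$\frac12\sum_l\int\sum_{j:\,l_j=l}g_j(z)\big(1+\sigma_j\hat\sigma_l(z)\big)\,dz.$$

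Draw $\sigma$ uniformly, and write $g^l=(g_j)_{l_j=l}$. A controller that knows $\sigma$ guesses the sign of $\sum_{l_j=l}\sigma_jg_j$. By Khintchine's inequality, the mean of $\hat\sigma_l\sum_{l_j=l}\sigma_jg_j$ is then at least $\|g^l\|/\sqrt2$.

Tell the learner the types and signs of the gusts in its sample. Each type is seen with probability at most $N/(KJ)\le1/8$, independently of $\sigma$, and the unseen signs remain uniform. For the learner, the same mean is therefore at most

$$\mathbb E\Big|\sum_{j\text{ seen},\ l_j=l}\sigma_jg_j\Big|\le\|g^l\|/\sqrt8.$$

The average regret is thus at least $\frac1{4\sqrt2}\sum_l\int\|g^l\|\,dz$. The strict inequality $4\sqrt2\,e<16$ absorbs the perturbation in kind (a). ∎

**Conclusion.** Fix a list $S=(a_1,\dots,a_N)\in\mathcal W^N$. Apply Lemma 2 to the uniform distribution on $S$, with $J=\lceil8N/K\rceil$ and

$$g(z,a)=\sum_kf^{K,k}(z\mid a),\qquad b(z,a)=\max_k\frac{f^{K,k}(z\mid a)}{\big(\sum_if^{K,k}(z\mid a_i)^2\big)^{1/2}},$$

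where $0/0=0$. Then $\mathbb E\,b^2\le K/N$ and $\mathbb E\int gb\,dz\ge K\Lambda(S)$. Also $1+(J-1)K/N\le9$. So some $J$ points make the left side of Lemma 2, without the expectation, at least $K\Lambda(S)/3$.

Lemma 3 with all deadlines equal to $K$ gives $\mathrm{Reg}_N\ge\Lambda(S)/48$. Choose $S$ with $\Lambda(S)\ge\frac{48}{50}\Lambda_N$. The bound on $F$ follows from $JK\le8N+K$. ∎

### A.3 Proof of Theorem 3

Fix $t$. If $G_t=0$, then $\lambda_t=N^{-1/2}$ and the bounds on $\lambda_t$ below are immediate. Otherwise, whiten and rotate the outputs, and discard the coordinates that carry no signal. The channel becomes $z_i=\tilde a_i+v_i$ with standard normal $v_i$. Here $a\in\mathcal W$ implies $\sum_i\tilde a_i^2/\chi_i\le1$, where the $\chi_i$ are the nonzero eigenvalues of $R^2G_t$.

By water-filling (Cover and Thomas 2006), there is $\theta>0$ such that the numbers $s_i=\max(0,\chi_i/\theta-1)$ satisfy

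$$\sum_is_i/\chi_i=1,\qquad\mathrm{Cap}_t=\tfrac12\sum_i\ln(1+s_i).$$

Put $\tau_i=s_i/(1+s_i)$. It follows that $\theta=\sum_i\tau_i\le\nu_t$, and that $\sum_i\tilde a_i^2/(1+s_i)\le\theta$ for $a\in\mathcal W$.

Let $f_a$ be the output density for input $a$, and let $\psi$ be the density of $\mathcal N(0,\operatorname{diag}(1+s_i))$. Define

$$\iota=\ln\frac{f_a(z)}{\psi(z)}=\mathrm{Cap}_t+\frac12\sum_i\Big(\frac{(\tilde a_i+v_i)^2}{1+s_i}-v_i^2\Big).$$

**Upper bound.** For fixed $a\in\mathcal W$, a Gaussian integral gives

$$\ln\mathbb Ee^{\alpha(\iota-\mathrm{Cap}_t)}=\sum_i\Big[\frac{\alpha\tilde a_i^2}{2(1+s_i)}-\frac{\ln(1+\alpha\tau_i)}2+\frac{\alpha^2\tilde a_i^2}{2(1+s_i)^2(1+\alpha\tau_i)}\Big]\le\alpha^2\theta.$$

The last step uses $\ln(1+x)\ge x-x^2/2$. The Euclidean norm is at most the $(1+\alpha)$-norm, so Jensen's inequality under $\psi$ yields

$$N\lambda_t(S)\le\Big(\sum_j\int f_{a_j}^{1+\alpha}\psi^{-\alpha}\Big)^{1/(1+\alpha)}\le\big(Ne^{\alpha\mathrm{Cap}_t+\alpha^2\theta}\big)^{1/(1+\alpha)}.$$

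Take $t=K-1$ and use $\Lambda\le\lambda_{K-1}$.

**Lower bound.** Let $a$ be centered Gaussian with the optimal covariance. Then the $\tilde a_i\sim\mathcal N(0,s_i)$ are independent, $\mathbb E\|a\|^2=R^2$ and $\mathbb Ef_a=\psi$. By the median inequality, $a\in\mathcal W$ with probability at least $1/2$.

The variable $\iota$ now has mean $\mathrm{Cap}_t$ and variance $\sum_i\tau_i=\theta$. Put $M=e^{\mathrm{Cap}_t-2\sqrt\theta}$. By Chebyshev's inequality, $\iota\ge\ln M$ with probability at least $3/4$.

Apply Lemma 2 with $J=N$, $g=f_a\mathbf 1\{a\in\mathcal W\}$ and $b=\mathbf 1\{f_a\ge M\psi\}$. Markov's inequality gives $\mathbb Eb^2\le1/M$, and we have just shown that $\mathbb E\int gb\,dz\ge1/4$. Replacing the points outside $\mathcal W$ by $0$ gives a list with

$$\lambda_t(S)\ge\tfrac14(1+N/M)^{-1/2}.$$

By monotonicity, the same holds for the $K-t$ indices from $t$ to $K-1$.

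**Consequences.** Let $\Delta=\ln N-\mathrm{Cap}>0$, and take $\alpha=\min(1,\Delta/(2\nu))$. The upper bound gives $\Lambda_N\le\exp(-\min(\Delta/4,\Delta^2/(8\nu)))$, and (2) proves the first claim. The second follows from Theorem 2 and the lower bound with $t=K-1$, because $200\sqrt2<300$. ∎

### A.4 Proof of Theorem 4

Whiten the sensor so that $\Sigma=I$. Below, $c$ and $c'$ are positive constants that depend only on the fixed data and may change between occurrences.

**Lemma 4.** *For each fixed $\gamma>0$, we have $\det(I+\gamma G_t)^{1/2}=\Theta\big((1+t)^\kappa e^{ht}\big)$. The same estimate holds for $e^{\mathrm{Cap}_t}$.*

*Proof.* Pass to the observable quotient, where $G_n\succ0$. For $t\ge n$,

$$nG_t\succeq\sum_{j\le t-n}(A^j)^\top G_nA^j.$$

Hence $I+\gamma G_t$ lies between constant multiples of $\sum_{j<t}(A^j)^*A^j$. A change of basis alters the determinant of this sum by a bounded factor. It therefore suffices to treat one Jordan block, of size $s$ and eigenvalue $\zeta$.

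- If $|\zeta|<1$, the determinant is $\Theta(1)$.
- If $|\zeta|>1$, factoring out $A^{t-1}$ on both sides shows that it is $\Theta(|\zeta|^{2st})$.
- If $|\zeta|=1$, the block is similar to $\zeta e^Z$, with $Z$ the nilpotent shift. Put $V=\operatorname{diag}(1,t^{-1},\dots,t^{1-s})$. Then $e^{jZ}V=Ve^{(j/t)Z}$. So $t^{-1}V\big(\sum_{j<t}e^{jZ^\top}e^{jZ}\big)V$ converges to the Gram matrix of $1,x,\dots,x^{s-1}/(s-1)!$ on $[0,1]$, which is positive definite. The determinant is thus $\Theta(t^{s^2})$.

Finally, $e^{\mathrm{Cap}_t}$ lies between the values for $\gamma=R^2/n$ and $\gamma=R^2$. ∎

Put $m_k(z)=\big(\int\bar f_k(z\mid a)^2P(da)\big)^{1/2}$. Lemma 1, Jensen's inequality and $D\le1$ give

$$\mathbb ED\le\frac K{\sqrt N}+2\sqrt{\frac dN}\ \sum_k\int m_k(z)\,dz. \tag{4}$$

**Part 1, upper bound.** In the true system, let $z^k=z-\sum_{j<k}\Gamma_jw_j$ and

$$X_k=\bar f_k(z^k\mid w_k)\big/m_k(z^k).$$

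Given $w_0,\dots,w_k$, the vector $z^k$ has density $\bar f_k(\cdot\mid w_k)$. Hence $\mathbb EX_k=\int m_k$. We show that only a few of the $X_k$ can be large at the same time.

The variable $X_k$ depends only on $z$ and $w_0,\dots,w_k$. For fixed $z$ and earlier noise, $\int X_k^2\,P(dw_k)=1$. Let $T$ be a set of $s$ times. In $\mathbb E\prod_{k\in T}X_k^2$, bound the likelihood $L$ by its supremum over $(w_k)_{k\in T}\in\mathcal W^T$. Then integrate out these variables, from the latest to the earliest. After a translation of $z$, this gives

$$\mathbb E\prod_{k\in T}X_k^2\le\int\sup_{w\in\mathcal W^T}f_{K-1}(z-\Gamma_Tw)\,dz, \tag{5}$$

where $\Gamma_Tw=\sum_{k\in T}\Gamma_kw_k$. The right side is the integral of Shtarkov (1987).

On $\mathcal W^T$ we have $1\le\exp(s/2-\|w\|^2/(2R^2))$. Insert this factor and maximize over all $w$. The identity

$$\min_w\big(\|z-\Gamma_Tw\|^2+\|w\|^2/R^2\big)=z^\top(I+R^2\Gamma_T\Gamma_T^\top)^{-1}z$$

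shows that (5) is at most $e^{s/2}\det(I+R^2\Gamma_T\Gamma_T^\top)^{1/2}$.

This matrix is the covariance of $z$ in an auxiliary system, with noise $\mathcal N(0,R^2I)$ at the times in $T$ and zero noise otherwise. Work in its observable quotient. There is a stable linear observer, and its error covariance is bounded uniformly in time and in $T$. Therefore $\operatorname{Cov}(e_{k+1}\mid z_1,\dots,z_k)\preceq cI$.

For $k\in T$, let $t_k$ be the distance to the next element of $T$, or to $K-1$ if there is none. The outputs $z_{k+1},\dots,z_{k+t_k}$ equal $O_{t_k}e_{k+1}$ plus fresh sensor noise. Factor the determinant into conditional covariances of these blocks. Lemma 4 with $h=0$ gives

$$\det(I+R^2\Gamma_T\Gamma_T^\top)^{1/2}\le\prod_{k\in T}\det(I+cG_{t_k})^{1/2}\le\prod_{k\in T}c(1+t_k)^\kappa\le\big(c(K/s)^\kappa\big)^s.$$

The last step uses $\sum_k(1+t_k)\le2K$ and the inequality of arithmetic and geometric means.

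Let $X_{(s)}$ be the $s$-th largest of the $X_k$. Then $X_{(s)}^{2s}\le\sum_{|T|=s}\prod_{k\in T}X_k^2$, and there are at most $(eK/s)^s$ sets $T$. By Jensen's inequality,

$$\mathbb EX_{(s)}\le c\,(K/s)^{(\kappa+1)/2}.$$

Summing over $s$ gives $\sum_k\int m_k\le cK^{\max(\kappa+1,2)/2}\ln K$. Insert this and $d\le cK\ln(NKF)$ in (4).

**Part 1, lower bound.** Use all $\lceil K/2\rceil$ deadlines in Lemma 3, with $J'=\lceil16N/K^2\rceil$ points each. Then $J\ge8N/K$ and $JK\le16N+K^2$. Fix a deadline $l$, truncate $z$ and the $\Gamma_k$ to the first $l-1$ outputs, and put

$$g(z,a)=\sum_{k<K/4}f^{l,k}(z\mid a).$$

We will choose a law on $\mathcal W$ and a test $b$ for Lemma 2 with $M\ge c'K^\kappa$ and $\mathbb E\int gb\,dz\ge K/8$. Lemmas 2 and 3 then give

$$\mathrm{Reg}_N\ge\frac1{128}\Big(1+\frac{16N}{K^2M}\Big)^{-1/2},$$

which is the claim. For $\kappa=0$, any law works with $b=1$ and $M=1$.

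Let $\kappa>0$. There is a nonzero complex linear functional $\varphi$ that vanishes on the unobservable subspace and satisfies $|\varphi(Aa)|=|\varphi(a)|$. Let $a$ be uniform on a fixed ball in $\mathcal W$ on which $|\varphi|$ is bounded away from zero. Since $x^\top G_nx\ge c'|\varphi(x)|^2$ for all $x$, every point of this ball satisfies

$$a^\top G_ja\ge c'\lfloor j/n\rfloor. \tag{6}$$

Let $\bar g(z)=\mathbb Eg(z,a)$ and $b=\mathbf 1\{g\ge M\bar g\}$. Markov's inequality gives $\mathbb Eb^2\le1/M$. It remains to show that $b(z,a)=1$ with probability at least $1/2$ when $z=\Gamma_ka+v$, for each fixed $a$ in the ball and $k<K/4$.

For an independent uniform point $a'$, write $\delta_j=\Gamma_ja'-\Gamma_ka$. Let $\Pi_j$ be the orthogonal projection onto the sum of the ranges of $\Gamma_j$ and $\Gamma_k$, which has dimension at most $2n$. Then

$$\frac{\bar g(z)}{f^{l,k}(z\mid a)}=\sum_{j<K/4}\mathbb E_{a'}e^{\langle v,\delta_j\rangle-\|\delta_j\|^2/2}\le\sum_{j<K/4}e^{\|\Pi_jv\|^2}\,\mathbb E_{a'}e^{-\|\delta_j\|^2/4}.$$

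We bound the two halves of the last exponent separately.

- Between the times $j$ and $k$, only the earlier gust affects the outputs. So (6) gives $e^{-\|\delta_j\|^2/8}\le ce^{-c'|j-k|}$.
- The density of $a'$ is at most a constant times the standard Gaussian density. A Gaussian integral and Lemma 4 give $\mathbb E_{a'}e^{-\|\delta_j\|^2/8}\le c\det(I+G_{l-1-j}/4)^{-1/2}\le cK^{-\kappa}$, because $l-j>K/4$.

The ratio is thus at most $cK^{-\kappa}Y$, where $Y=\sum_je^{\|\Pi_jv\|^2-c'|j-k|}$. Moreover,

$$\mathbb EY^{1/4}\le2^n\sum_je^{-c'|j-k|/4}\le c.$$

By Markov's inequality, the ratio is at most $1/M$ with probability at least $1/2$, for a suitable $M=c'K^\kappa$. On this event $b=1$, because $g(z,a)\ge f^{l,k}(z\mid a)$.

**Part 2.** For the upper bound, combine Theorem 1, Theorem 3 with $\alpha=1$, and Lemma 4. For the lower bound, take $t=\lfloor(1-300\varepsilon)K\rfloor$. By Lemma 4, the condition on $N$ implies $N\le e^{\mathrm{Cap}_t-2\sqrt n}$ if $c$ is large enough. Theorems 2 and 3 then give $\mathrm{Reg}_N\ge300\varepsilon/(200\sqrt2)>\varepsilon$.

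**Part 3.** By Cauchy–Schwarz,

$$\int m_k\,dz\le\Big(\int\sup_{a\in\mathcal W}\bar f_k(z\mid a)\,dz\Big)^{1/2}.$$

For $k=K-1$ the right side equals $1$. For $k<K-1$, substitute $w'=Aa+w_{k+1}$ in the definition of $\bar f_k$. Only two factors then depend on $a$. One is $f(z_{k+1}-Ca)$. The other is the density of $P$ at $w'-Aa$, which is at most $\rho\,\mathbf 1\{w'\in A\mathcal W+\mathcal W\}$. The remaining factors integrate to one, so

$$\int\sup_{a\in\mathcal W}\bar f_k(z\mid a)\,dz\le\rho\operatorname{vol}(A\mathcal W+\mathcal W)\int\sup_{a\in\mathcal W}f(y-Ca)\,dy\le c\rho.$$

Insert this in (4), and note that $\rho\ge1/\operatorname{vol}(\mathcal W)$. ∎
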